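\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\eps}{\varepsilon}
\newcommand{\N}{\mathbb N}
\newcommand{\cnd}{\mskip 1mu|\mskip 1mu}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Algorithmic statistics: optimal worst-case accuracy\\ for normal strings with a given profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The profile of a string $x$ records how small a set containing $x$ can be at each level of complexity. The string is $(\eps,\delta)$-normal if every point of its profile is attained, up to $\delta$, by a set that a total program of length at most $\eps$ computes from $x$. Milovanov proved that every admissible shape $P$ is within $C(P)+O(\sqrt{n\log n})$ of the profile of an $(O(\log n),O(\sqrt{n\log n}))$-normal string of length $n$.

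We find the optimal worst-case accuracy in this theorem as a function of $\delta$. Let $c$ be a large constant. For every $\delta\ge c\log n$, the profiles of $(O(\log n),\delta)$-normal strings of length $n$ approximate every admissible shape with accuracy $O(\sqrt n+n/\delta)$. For shapes of logarithmic complexity, both $\delta$ and the accuracy can be made logarithmic. Our second result gives accuracy $O(n/\delta)$ when the shape is the profile of an $n$-bit string and $c\log n\le\delta\le n/(c\log n)$. Our last result is that both trade-offs are tight up to constant factors, even if total programs of length $n/c$ are allowed. In particular, some $n$-bit strings have a profile at distance $\Omega(n/\log n)$ from the profiles of all $n$-bit strings that are normal with logarithmic parameters.
\end{abstract}

\section{Introduction}

We begin with the notions and earlier results that we need; the details can be found in \cite{suv,vs}. The new results are described at the end of Section~\ref{sec:strong}. Strings are binary, $l(x)$ is the length of $x$, $\Lambda$ is the empty string, and logarithms are to base $2$. Throughout the paper $n$ is a sufficiently large integer.

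\subsection{Kolmogorov complexity}

Fix a universal decompressor $D$. This is a partial computable function such that every partial computable function of two strings has the form $(p,y)\mapsto D(\pi p,y)$ for some string $\pi$. Put
$$
C(x\cnd y)=\min\{l(p)\mid D(p,y)=x\},\qquad C(x)=C(x\cnd\Lambda).
$$
We say that $p$ \emph{prints} $x$ if $D(p,\Lambda)=x$. Finite sets and other finite objects are identified with their codes under fixed computable bijections.

\subsection{Profiles and their shapes}

A \emph{model} for $x$ is a finite set containing $x$. A good model is both simple and small, and the profile shows how far these two goals can be met together.

\begin{definition}
The \emph{profile} of $x$ is
$$
P_x=\{(a,b)\in\N^2\mid \text{there is } A\ni x \text{ with } C(A)\le a,\ \log|A|\le b\}.
$$
\end{definition}

Two upward closed sets $P,P'\subseteq\N^2$ are \emph{$\eta$-close} if $P+(\eta,\eta)\subseteq P'$ and $P'+(\eta,\eta)\subseteq P$. Non-integer values of such parameters are rounded down.

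\begin{definition}
Let $k\le n$. An upward closed set $P\subseteq\N^2$ is \emph{admissible} with parameters $n,k$ if it contains $(0,n)$ and $(k,0)$, all its points $(a,b)$ satisfy $a+b\ge k$, and $(a,b+d)\in P$ implies $(a+d,b)\in P$.
\end{definition}

Equivalently,
$$
P=\{(a,b)\mid a+b\ge\lambda(a)\}
$$
for a non-increasing function $\lambda\colon\N\to\{k,\dots,n\}$ with $\lambda(k)=k$. We call $\lambda$ the \emph{curve} of $P$ and write $C(P)$ for the complexity of $\lambda(0),\dots,\lambda(k)$. Vereshchagin and Vit\'anyi described the shapes of profiles as follows (see also \cite[Section 3]{vs}).

\begin{theorem}[\cite{vv}]\label{th:vv}
The profile of every string of length $n$ is $O(\log n)$-close to an admissible set. Every admissible set $P$ is $O(C(P)+\log n)$-close to the profile of a string of length $n$.
\end{theorem}

\subsection{Profiles and busy beaver time bounds}

Fix a machine that computes $D$ and spends at least one step on each output bit. Let $T_i$ be the largest running time of a halting computation $D(p,\Lambda)$ with $l(p)\le i$, or $0$ if there is none. Up to $O(\log i)$ bits, $T_i$ carries the same information as the number $\Omega_i$ of strings of complexity at most $i$. We use two simple properties.
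\begin{itemize}
\item[(T1)] $C(T_i)\le i+O(1)$, and $T_0,\dots,T_i$ are computable from $i$ and $T_i$.
\item[(T2)] If a finite list of pairs $(p,y)$ on which $D$ halts has complexity at most $i$, then each of these computations takes at most $T_{i+O(1)}$ steps.
\end{itemize}
For (T2), consider a program that runs all the listed computations and prints one zero for each step made.

Let $C_i(x\cnd y)$ be the least length of a program that maps $y$ to $x$ in at most $T_i$ steps (infinity if there is none), and let $C_i(x)=C_i(x\cnd\Lambda)$. These quantities are non-increasing in $i$, and $C_i(x)=C(x)$ for $i\ge C(x)$.

The next lemma collects known facts in the form in which we need them. Items 2 and 3 say that $i\mapsto C_i(x)$ is essentially the curve of $P_x$; see \cite{abst} and \cite[Sections 4 and 5]{vs}. Item 5 is the Kolmogorov--Levin symmetry of information with time bounds; a chain rule on this time scale appears in \cite{bed}.

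\begin{lemma}[Proved in Appendix]\label{l:time}
There is an integer constant $c_0\ge4$ such that the following holds for $L=\lceil c_0\log n\rceil$. Let $x$ be a string of length $n$, let $A\ni x$ be a finite set, and let $i,\ell,a,b,\eps\le n^2$ be natural numbers.

1) At most $2^{\ell-i+L}$ programs of length at most $\ell$ halt on $\Lambda$ after more than $T_i$ steps.

2) If $C_i(A)\le a$ and $\log|A|\le b$, then $C_{i+L}(x)\le a+b+L$. In particular, $(a,b)\in P_x$ implies $C_{a+L}(x)\le a+b+L$.

3) If $C_a(x)\le a+b$, then $(a+L,b)\in P_x$.

4) $C_L(x)\le n+L$. If $A\subseteq\{0,1\}^n$, then $C_L(x\cnd A)\le\log|A|+L$. If a program of length at most $\eps$ halts on all inputs and maps $x$ to $A$, then $C_{\eps+L}(A\cnd x)\le\eps$.

5) For all strings $y,z$, if $C_i(z)+C_i(y\cnd z)\le\ell$, then $C_{i+L}(y)+C_{i+L}(z\cnd y)\le\ell+L$.
\end{lemma}

The lemma remains true if $c_0$ is increased. The letter $L$ keeps this meaning below, and we apply the lemma only to numbers of size $O(n)$. Items 2 and 3 have the following consequence.

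\begin{lemma}[Proved in Appendix]\label{l:curve}
Let $x$ have length $n$, and let $P_x$ be $\eta$-close to an admissible set with curve $\lambda$, where $\eta\le n$. Put $\rho=2\eta+L$. Then for all $i\ge\rho$
$$
\lambda(i+\rho)-\rho\le C_i(x)\le\lambda(i-\rho)+\rho .
$$
\end{lemma}

\subsection{Strong models and normal strings}\label{sec:strong}

The \emph{total conditional complexity} $CT(A\cnd x)$ is the least length of a program that halts on all inputs and maps $x$ to $A$. We take $c_0$ so large that replacing $A$ by $A\cap\{0,1\}^n$ increases $C(A)$ and $CT(A\cnd x)$ by at most $L$.

A model $A$ for $x$ is \emph{$\eps$-strong} if $CT(A\cnd x)\le\eps$. Vereshchagin~\cite{nkv} introduced this notion in order to rule out models, such as the universal models of \cite{gtv}, that may fit the data well although they cannot be found from the data in reasonable time. The \emph{strong profile} $P_x^\eps\subseteq P_x$ is defined like $P_x$, using only $\eps$-strong models.

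\begin{definition}
A string $x$ is \emph{$(\eps,\delta)$-normal} if $P_x+(\delta,\delta)\subseteq P_x^\eps$.
\end{definition}

Which shapes can the profile of a normal string have? Milovanov gave the following answer.

\begin{theorem}[\cite{mil}]\label{th:mil}
For every admissible $P$ with parameters $n,k$, some string of length $n$ and complexity $k+O(\log n)$ is $(O(\log n),O(\sqrt{n\log n}))$-normal and has a profile that is $(C(P)+O(\sqrt{n\log n}))$-close to $P$.
\end{theorem}

His proof uses \emph{cylinders}, that is, sets of all strings of a given length with a given prefix. Every cylinder containing an $n$-bit string is an $O(\log n)$-strong model for it. The term $\sqrt{n\log n}$ comes from a general theorem on restricted classes of models \cite{rdf}. The same accuracy is used in recent work on strong models \cite{ban}.

Our first result improves Theorem~\ref{th:mil} to a trade-off between its two error terms. Let $c$ be a large constant. For every $\delta\ge c\log n$, every admissible set is realized by an $(O(\log n),\delta)$-normal string with accuracy
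$$
O(\sqrt n+n/\delta)
$$
(Theorem~\ref{th:upper}). For $\delta=\sqrt n$ this removes the term $C(P)$ and both factors $\sqrt{\log n}$. If $C(P)=O(\log n)$, or more generally if each initial part $\lambda(0),\dots,\lambda(i)$ of the curve has logarithmic complexity given $T_i$, then both errors become $O(\log n)$ (Theorem~\ref{th:local}).

Our second result concerns shapes that are profiles of $n$-bit strings, however complex. For them the term $\sqrt n$ disappears: the accuracy is $O(n/\delta)$ whenever $c\log n\le\delta\le n/(c\log n)$ (Theorem~\ref{th:transfer}).

Our last result shows that, for strings of length $n$, both trade-offs are optimal in the worst case for every $\delta$ in these ranges. This remains true if the total programs may have length $n/c$ instead of $O(\log n)$ (Theorem~\ref{th:lower}). So normality does restrict the shape of a profile: with $\delta=O(\log n)$, some profiles cannot be approximated within $o(n/\log n)$. For individual shapes we prove a converse to Theorem~\ref{th:local} when the curve is a staircase on a sufficiently coarse grid (Theorem~\ref{th:stairs}). We do not determine the optimal accuracy for every individual shape.

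\section{Normal strings with a prescribed shape}\label{sec:shape}

The aim of this section is the following strengthening of Theorem~\ref{th:mil}.

\begin{theorem}\label{th:upper}
There is a constant $c$ with the following property. For every admissible $P$ with parameters $n,k$ and every $\delta\ge c\log n$, there is an $(O(\log n),\delta)$-normal string of length $n$ and complexity $k+O(\log n)$ whose profile is $O(\sqrt n+n/\delta)$-close to $P$.
\end{theorem}

We derive it from a bound that depends on $P$. Define the \emph{local complexity} of an admissible set $P$ with curve $\lambda$ by
$$
\kappa(P)=\max_{i\le k}\ C\bigl(\lambda(0),\dots,\lambda(i)\bigm| T_i\bigr).
$$
Clearly $\kappa(P)\le C(P)+O(\log n)$.

\begin{example}
Let $k=\lfloor n/2\rfloor$. Let the differences $\lambda(i-1)-\lambda(i)$ spell out the binary digits of $\Omega_{\lfloor n/10\rfloor}$ starting from $i=\lfloor n/5\rfloor$, and let all other differences vanish. Then $C(P)$ is linear in $n$, while $\kappa(P)=O(\log n)$.
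\end{example}

\begin{theorem}\label{th:local}
For every admissible $P$ with parameters $n,k$, there is an $(O(\log n),\,2\kappa(P)+O(\log n))$-normal string of length $n$ and complexity $k+O(\log n)$ whose profile is $(\kappa(P)+O(\log n))$-close to $P$.
\end{theorem}

As in \cite{rdf}, we choose nested models that contain few unwanted strings, and as in \cite{mil} these models are cylinders. The general argument loses a polynomial factor at each level. A cylinder, however, splits exactly into smaller ones, so here the losses only add up.

\begin{lemma}\label{l:cyl}
There is an algorithm that is given $N$ and then receives pairs $(t_0,E_0),(t_1,E_1),\dots$ one at a time, where $N\ge t_0\ge t_1\ge\dots\ge0$ are integers and $E_i\subseteq\{0,1\}^N$. It answers the $i$th pair with a cylinder $Z_i\subseteq\{0,1\}^N$ of size $2^{t_i}$ so that $Z_0\supseteq Z_1\supseteq\cdots$ and
$$
\frac{|Z_i\cap(E_0\cup\dots\cup E_i)|}{|Z_i|}\le\sum_{j\le i}|E_j|\,2^{-t_j}.
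$$
\end{lemma}

\begin{proof}
Put $Z_{-1}=\{0,1\}^N$. Split $Z_{i-1}$ into cylinders of size $2^{t_i}$, and let $Z_i$ be the first one in which $E_0\cup\dots\cup E_{i-1}$ has the least density. This density is at most the density in $Z_{i-1}$. Adding $E_i$ increases it by at most $|E_i|2^{-t_i}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:local}]
Let $s=\kappa(P)$. If $s>k$, any string $x$ of length $n$ and complexity $k+O(\log n)$ will do, since $(k,0)\in P$ and $\{x\}$ is an $O(1)$-strong model. So let $s\le k$, and put
$$
m=k-s,\qquad N=n-s,\qquad t_i=\lambda(i)-i-s\quad(0\le i\le m).
$$
Then $N\ge t_0\ge\dots\ge t_m\ge0$.

Call $y\in\{0,1\}^n$ \emph{bad at stage $i$} if $C_i(y)\le\lambda(i)-s-2L$. Let $E_i$ consist of the $N$-bit prefixes of the strings that are bad at stage $i$ and at no earlier stage. For $i\ge1$ such a string is printed by a program of length at most $\lambda(i)-s-2L$. This program runs longer than $T_{i-1}$, because $\lambda(i)\le\lambda(i-1)$ and the string is not bad at stage $i-1$. By Lemma~\ref{l:time}(1),
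$$
|E_i|\le2^{t_i+1-L}.
$$
For $i=0$ the same bound follows by counting all programs. Apply Lemma~\ref{l:cyl}. As $(m+1)2^{1-L}<1$, the cylinder $Z_m$ contains a string outside all the $E_i$. Let $u$ be the first such string. No $n$-bit extension of $u$ is bad at any stage $i\le m$.

The cylinder $Z_i$ is computable from $n,s,i,T_i$ and $\lambda(0),\dots,\lambda(i)$. For $i=m$ these data also give $u$. By (T1) and the definition of $\kappa$,
\begin{equation}\label{e:Z}
C(Z_i)\le i+s+O(\log n),\qquad C(u)\le k+O(\log n).
\end{equation}

We use the remaining $s$ bits to adjust the complexity. The string $u0^s$ is not bad at stage $m$, so $C_m(u0^s)>m-2L$. Hence $C(u0^s)>m-2L$ and $C(u)\ge m-O(\log n)$. Take $z\in\{0,1\}^s$ with $C(z\cnd u)\ge s$. By symmetry of information $C(uz)\ge k-O(\log n)$, whereas $C(u0^s)\le k+O(\log n)$. Turn $0^s$ into $z$ one bit at a time. Each step changes the complexity by $O(\log n)$, so we meet an extension $x$ of $u$ with $C(x)=k+O(\log n)$.

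Let $(a,b)\in P$. If $a\le m$, consider the cylinder $Z_a\times\{0,1\}^s$, which has size $2^{\lambda(a)-a}$. If $a>m$, consider $\{x\}$. By \eqref{e:Z} and the choice of $x$, in both cases we have a cylinder containing $x$, of size at most $2^b$ and complexity at most $a+s+O(\log n)$. Thus
\begin{equation}\label{e:in}
P+(s+O(\log n),0)\subseteq P_x^{O(\log n)}\subseteq P_x .
\end{equation}

Conversely, let $(a,b)\in P_x$. If $b>n$, then $(a,b)\in P$. If $a+L>m$, then $(a+L+s,0)\in P$. Otherwise $x$ is not bad at stage $a+L$, and Lemma~\ref{l:time}(2) gives $a+b+L>\lambda(a+L)-s-2L$. In all cases
\begin{equation}\label{e:out}
P_x+(s+2L,s+2L)\subseteq P .
\end{equation}
Inclusions \eqref{e:in} and \eqref{e:out} give both the closeness and the normality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
We round the curve to a grid, as is done in \cite{rdf}. Let $h=\lceil\max(\sqrt n,4n/\delta)\rceil$. Put $\lambda'(i)=k$ for $i\ge k$ and
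$$
\lambda'(i)=k+h\left\lfloor\frac{\lambda(h\lfloor i/h\rfloor)-k}{h}\right\rfloor\quad\text{for } i<k .
$$
This is the curve of an admissible set $P'$ with parameters $n,k$. Since $\lambda'(i)\ge\lambda(i)-h$ and $\lambda'(i+h)\le\lambda(i)$, the sets $P$ and $P'$ are $h$-close.

Given $n,k,h$, the set $P'$ is specified by a non-increasing sequence of $\lceil k/h\rceil$ integers between $0$ and $(n-k)/h$. There are at most $2^{n/h+1}$ such sequences, so $\kappa(P')\le n/h+O(\log n)$. Apply Theorem~\ref{th:local} to $P'$. The second normality parameter is at most $\delta/2+O(\log n)$, which does not exceed $\delta$ if $c$ is large. The profile is within $h+n/h+O(\log n)=O(h)$ of $P$.
\end{proof}

\section{Normal strings with the profile of a given string}\label{sec:transfer}

In this section we remove the term $\sqrt n$ for shapes that are themselves profiles.

\begin{theorem}\label{th:transfer}
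There is a constant $c$ with the following property. For every string $y$ of length $n$ and every $\delta$ with $c\log n\le\delta\le n/(c\log n)$, there is an $(O(\log n),\delta)$-normal string $x$ of length $n$ such that $P_x$ is $O(n/\delta)$-close to $P_y$.
\end{theorem}

The main work is in the following lemma.

\begin{lemma}\label{l:transfer}
For every $y\in\{0,1\}^n$ and every integer $h$ with $L\le h\le n$, there is an $(O(\log n),\,2n/h+O(h))$-normal string $x\in\{0,1\}^n$ such that $P_x$ is $O(h)$-close to $P_y$.
\end{lemma}

The rounded curve of $y$ may contain about $n/h$ bits of information, so we cannot afford to include it in the best models for $x$. Instead we treat all curves at once. We classify all $n$-bit strings by their rounded curves and replace each class by a set of proportional size that consists of few lexicographic intervals. Unions of the new sets will be the best models for $x$, and the intervals will provide the strong ones.

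\begin{proof}
\emph{Step 1: Types.}
Let $Q=\lceil(n+L)/h\rceil$. For $z\in\{0,1\}^n$ and $1\le q\le Q$ put $\sigma_q(z)=\lfloor C_{qh}(z)/h\rfloor$. By Lemma~\ref{l:time}(4) this number lies between $0$ and $Q$. The \emph{$q$-type} of $z$ is the non-increasing sequence $(\sigma_1(z),\dots,\sigma_q(z))$; the $0$-type is the empty sequence. Let $Y_\sigma$ be the set of strings of type $\sigma$. We consider only types with non-empty $Y_\sigma$. There are at most $2^{2Q+1}$ types of all lengths together.

Let $G(q,\ell)$ be the set of $n$-bit strings printed by programs of length at most $\ell$ whose running time is at most $T_{qh}$ and, if $q>1$, greater than $T_{(q-1)h}$. By Lemma~\ref{l:time}(1), or by direct counting if $q=1$,
\begin{equation}\label{e:G}
|G(q,\ell)|\le2^{\ell-qh+2h}.
\end{equation}

\emph{Step 2: The construction.}
A \emph{point} is a string of length $n+L$, and its \emph{base} is its $n$-bit prefix. To every type $\sigma$ we assign a set $X_\sigma$ of exactly $2^L|Y_\sigma|$ points. The empty type gets all points. Some points will be marked; initially none are. Stage $q=1,\dots,Q$ has two parts.

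\emph{Splitting.} For each $(q-1)$-type $\tau$ we distribute $X_\tau$ among the $q$-types $\sigma$ extending $\tau$, taking them in lexicographic order. Let $R$ be the part of $X_\tau$ not yet distributed, let $\theta$ be the fraction of marked points in $R$, and let $M=2^L|Y_\sigma|$. Arrange $R$ on a circle in lexicographic order. An arc of $M$ consecutive points contains $\theta M$ marked points on average, and moving it by one position changes the count by at most one. So some arc contains exactly $\lceil\theta M\rceil$ marked points. Let $X_\sigma$ be the first such arc. Removing it does not increase the fraction of marked points in $R$. Hence the fraction of marked points in each $X_\sigma$ exceeds that in $X_\tau$ by at most $2^{-L}$.

\emph{Marking.} For each $q$-type $\sigma$, let $\ell(\sigma)$ be the least $\ell<n+L$ such that more than a fraction $1/(2Q)$ of the points of $X_\sigma$ have their base in $G(q,\ell)$. If there is no such $\ell$, put $\ell(\sigma)=n+L$. Mark the points of $X_\sigma$ whose base is in $G(q,\ell(\sigma)-1)$, where $G(q,-1)=\varnothing$. They form at most a fraction $1/(2Q)$ of $X_\sigma$.

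After the last stage, the fraction of marked points in $X_\sigma$ is at most $Q2^{-L}+1/2<1$ for every $Q$-type $\sigma$. Write $\sigma^q$ for the $q$-type of $y$. Let $x$ be the base of an unmarked point of $X_{\sigma^Q}$. This point lies in $X_{\sigma^q}$ for all $q$.

The first $q$ stages are computable from $n,h,q,T_{qh}$. So any object computed from their outcome and $O(\log n)$ further bits has complexity at most $qh+O(\log n)$.

In the remaining steps we consider only pairs $(a,b)$ with $a,b\le n$. All other pairs belong, up to $O(\log n)$, to the $O(\log n)$-strong profile of every $n$-bit string.

\emph{Step 3: From models for $x$ to models for $y$.}
We claim that for every $q$
\begin{equation}\label{e:ell}
C_{qh+O(\log n)}(y)\le\ell(\sigma^q)+O(h).
\end{equation}
Let $\ell=\ell(\sigma^q)$. If $\ell=n+L$, use Lemma~\ref{l:time}(4). Otherwise let $W\ni y$ be the union of $Y_\sigma$ over all $q$-types with $\ell(\sigma)=\ell$. The corresponding sets $X_\sigma$ are disjoint and contain $2^L|W|$ points. More than a fraction $1/(2Q)$ of these points have their base in $G(q,\ell)$, and each string is the base of $2^L$ points. Therefore $|W|\le2Q|G(q,\ell)|$. Since $C(W)\le qh+O(\log n)$, the claim follows from \eqref{e:G} and Lemma~\ref{l:time}(2).

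Now let $(a,b)\in P_x$. By Lemma~\ref{l:time}(2), $x\in G(q,a+b+L)$ for some $q\le\lceil(a+L)/h\rceil\le Q$. Our point was not marked at stage $q$, so $\ell(\sigma^q)\le a+b+L$. By \eqref{e:ell} and Lemma~\ref{l:time}(3), $(a+O(h),b+O(h))\in P_y$.

\emph{Step 4: From models for $y$ to models for $x$.}
Let $(a,b)\in P_y$ and $e=\sigma_{\lceil(a+L)/h\rceil}(y)$. Let $q$ be the least index with $\sigma_q(y)=e$, and put $\beta=(e-q+4)h$. Lemma~\ref{l:time}(2) gives $eh\le a+b+L$. Hence
\begin{equation}\label{e:beta}
qh\le a+2h,\qquad qh+\beta\le a+b+5h .
\end{equation}
Consider all $q$-types $\sigma$ in which $e$ occurs in the last position and nowhere else; $\sigma^q$ is one of them. A string $z$ of such a type has $C_{qh}(z)<(e+1)h$ and, if $q>1$, $C_{(q-1)h}(z)\ge(e+1)h$. So $z\in G(q,(e+1)h)$. By \eqref{e:G}, the sets $X_\sigma$ of these types contain at most $2^\beta$ points altogether. The bases of these points form a model for $x$ of complexity at most $qh+O(\log n)$. By \eqref{e:beta} and items 2 and 3 of Lemma~\ref{l:time}, $(a+O(h),b+O(h))\in P_x$. Together with Step 3, this shows that the two profiles are $O(h)$-close.

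\emph{Step 5: Strong models.}
Whenever an arc is chosen in Step 2, cut the lexicographic list of all points just before the first point of the arc and just after its last point. By induction, every $X_\sigma$ is a union of intervals between the cuts made so far. There are at most two cuts per type. So each $X_\sigma$ is a union of at most $2^{2Q+3}$ intervals.

Keep the notation of Step 4 and let $\beta'=\min(\beta,n)$. The bases of the points in one interval of $X_{\sigma^q}$ form an interval of at most $2^{\beta'}$ strings, which meets at most two cylinders of size $2^{\beta'}$. Thus the cylinder of this size containing $x$ belongs to a list of at most $2^{2Q+4}$ cylinders. We can use one list for all the types considered in Step 4, because the bound $2^{2Q+3}$ counts the intervals of all $q$-types together. This list is computable from $e$ and the first $q$ stages. Hence the cylinder has complexity at most $qh+2Q+O(\log n)$.

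If $\beta'>b$, specify the next $\beta'-b$ bits of $x$ as well. By \eqref{e:beta}, in either case we obtain a cylinder containing $x$, of size at most $2^b$ and complexity at most $a+2Q+O(h)$. So
$$
P_y+(2Q+O(h),0)\subseteq P_x^{O(\log n)}.
$$
As $Q\le n/h+2$, this inclusion and Step 3 give the required normality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:transfer}]
Let $h=\lceil4n/\delta\rceil$. If $c$ is large, then $L\le h\le n$. Lemma~\ref{l:transfer} gives accuracy $O(n/\delta)$ with the second normality parameter at most $\delta/2+O(n/\delta)$. This is at most $\delta$ when $\delta\ge K\sqrt n$, for a suitable constant $K$.

If $\delta<K\sqrt n$, apply Theorem~\ref{th:upper} to an admissible set that is $O(\log n)$-close to $P_y$ (Theorem~\ref{th:vv}). In this case $\sqrt n=O(n/\delta)$.
\end{proof}

\section{Profiles without normal strings}\label{sec:lower}

We now show that the accuracy in Theorems~\ref{th:upper} and~\ref{th:transfer} cannot be improved by more than a constant factor.

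\begin{theorem}\label{th:lower}
There is a constant $c$ such that the following holds for all large $n$.

1) For every $\delta\ge c\log n$ there is an admissible set (with parameters $n$ and some $k$) that is not $\frac1c(\sqrt n+n/\delta)$-close to the profile of any $(n/c,\delta)$-normal string of length $n$.

2) For every $\delta$ with $c\log n\le\delta\le n/(c\log n)$ there is a string $y$ of length $n$ such that $P_y$ is not $\frac{n}{c\delta}$-close to the profile of any $(n/c,\delta)$-normal string of length $n$.
\end{theorem}

For the largest $\delta$, item 2 gives a profile whose shape alone excludes normality: no $n$-bit string whose profile is $(\log n)$-close to it is even $(n/c,\,n/(c\log n))$-normal.

The sets in this theorem will be of the following kind.

\begin{definition}
Let $1\le h\le n$. An admissible set with curve $\lambda$ is an \emph{$h$-staircase} if $\lambda$ is constant on each interval $[qh,(q+1)h)$ and all the \emph{jumps} $J_q=\lambda(qh-1)-\lambda(qh)$, $q\ge1$, are multiples of $h$. We write $i_q=qh+\lfloor h/2\rfloor$ for the midpoint of the $q$th step.
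\end{definition}

The proof combines two observations. First, where the curve of $x$ falls steeply, a nearly optimal model is printed only by slow programs, so there are few candidates for it. Second, if this model is strong, it reveals the earlier part of the curve.

Both observations have predecessors. A minimal sufficient statistic carries the same information as some $\Omega_i$ \cite{gtv,vv}. The profile of an $\eps$-strong $\eps$-sufficient statistic for $x$ is a shift of the upper part of $P_x$, with error $O(\eps+\log n)$ \cite{nkv}. That error is too large here, since $\eps$ may be linear in $n$ while $h$ is logarithmic. We will use the fact that the error is essentially a difference of two \emph{monotone} functions, so that it can distort only a few jumps.

In the next two lemmas, $x$ is an $(\eps,\delta)$-normal string of length $n$, where $\eps,\delta\le n$, and $P_x$ is $\eta$-close to an $h$-staircase with curve $\lambda$. We put
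$$
\rho=2\eta+L,\qquad w=2\delta+4L,
$$
and assume that
\begin{equation}\label{e:h}
h\ge16(\eta+L)=8(\rho+L).
\end{equation}
An integer $j\ge2w$ is an \emph{edge} of $x$ if
$$
C_{j-w}(x)\ge C_j(x)+w\qquad\text{and}\qquad C_{j+w}(x)>C_j(x)-w .
$$

\begin{lemma}\label{l:edge}
Suppose that $m>2\rho+2w$, that $\lambda(m-1)-\lambda(m)\ge4\rho+w$, and that $\lambda$ is constant on $[m,m+4\rho+2w]$. Then $x$ has an edge $j$ with $m-\rho\le j\le m+3\rho+w$.
\end{lemma}

\begin{proof}
Cut the half-line starting at $m-\rho-1$ into windows of length $w$. Call a window \emph{steep} if $C_i(x)$ decreases by at least $w$ between its ends. The first $U=\lceil(2\rho+1)/w\rceil$ windows end at a point $j_1\in[m+\rho,m+\rho+w)$. By Lemma~\ref{l:curve}, the total decrease over them is at least $2\rho+w\ge Uw$. So one of them is steep. Let $j$ be the left end of the first non-steep window after it; there is one, since $C_i(x)\ge0$. Then $j$ is an edge and $j\ge m-\rho$.

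Suppose that $j>m+3\rho+w$. Let $j_2$ be the first end of a window beyond $m+3\rho+w$. All windows between $j_1$ and $j_2$ are steep, so $C_{j_1}(x)-C_{j_2}(x)\ge j_2-j_1>2\rho$. But both points lie in $[m+\rho,m+3\rho+2w]$, where $C_i(x)$ is within $\rho$ of $\lambda(m)$ by Lemma~\ref{l:curve}. This is a contradiction.
\end{proof}

For $j\ge2w$, let $\mathcal A_j$ be the family of sets printed by programs of length at most $j+w$ that run longer than $T_{j-2w}$. This family does not depend on $x$. We use it only for $j=O(n)$, and then Lemma~\ref{l:time}(1) gives
\begin{equation}\label{e:A}
|\mathcal A_j|\le2^{3w+L}\le2^{4w}.
\end{equation}

\begin{lemma}\label{l:predict}
For every edge $j$ of $x$ there is $A\in\mathcal A_j$ with the following property. Consider the indices $q\ge1$ with $\eps+3L\le i_{q-1}$ and $i_q\le j$. For all of them, with at most $4(\eps+3w)/h$ exceptions,
\begin{equation}\label{e:predict}
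\bigl|C_{i_{q-1}}(A)-C_{i_q}(A)-J_q\bigr|<h/2 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: The model.}
Let $\ell=C_j(x)$ and $j_0=\min(j,\ell)$. Note that $j-w<\ell\le n+L$, since $C_{j-w}(x)>\ell$. We have $C_{j_0}(x)\le\ell$, so $(j_0+L,\ell-j_0)\in P_x$ by Lemma~\ref{l:time}(3). Take the strong model given by normality and intersect it with $\{0,1\}^n$. We obtain a set $A\subseteq\{0,1\}^n$ containing $x$ with
$$
CT(A\cnd x)\le\eps+L,\qquad C(A)\le a:=j_0+\delta+2L,\qquad \log|A|\le b:=\ell-j_0+\delta .
$$
By the choice of $w$,
\begin{equation}\label{e:ab}
a\le j+w-L,\qquad a+b+L<\ell+w .
\end{equation}
If $C_{j-2w}(A)\le a$, then Lemma~\ref{l:time}(2) gives $C_{j-w}(x)\le a+b+L<\ell+w$, which is impossible at an edge. So a shortest program for $A$ runs longer than $T_{j-2w}$, and $A\in\mathcal A_j$.

\emph{Step 2: Two monotone functions.}
Let $f(i)=C_i(A\cnd x)$ and $g(i)=C_i(x\cnd A)$. Both are non-increasing. By Lemma~\ref{l:time}(4),
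$$
0\le f(i)\le\eps+L\quad(i\ge\eps+2L),\qquad g(i)\le b+L\quad(i\ge L).
$$
By \eqref{e:ab} we have $C_{j+w-L}(A)\le a$. The second property of an edge and Lemma~\ref{l:time}(5) now give
$$
\ell-w<C_{j+w}(x)\le a+g(j+w-L)+L\le a+g(j)+L .
$$
Using \eqref{e:ab} again, we get $g(j)>b-2w$. Thus the decrease of $f$ on $[\eps+2L,\infty)$ and the decrease of $g$ on $[L,j]$ add up to at most $\eps+2w+2L\le\eps+3w$.

\emph{Step 3: Comparing the curves.}
Let $i=i_q$ be a midpoint with $\eps+3L\le i\le j$. By \eqref{e:h}, the points $i\pm(L+\rho)$ lie on the $q$th step. So $C_{i-L}(x)$ and $C_{i+L}(x)$ are within $\rho$ of $\lambda(qh)$, by Lemma~\ref{l:curve}. Lemma~\ref{l:time}(5), applied in both directions, yields
\begin{align*}
C_i(A)+g(i)&\le C_{i-L}(x)+f(i-L)+L,\\
C_{i+L}(x)+f(i+L)&\le C_i(A)+g(i)+L .
\end{align*}
(The first line shows that $C_i(A)+g(i)=O(n)$, as needed for the second.) Consequently there is a number $f_q\in[f(i_q+L),f(i_q-L)]$ such that
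$$
\bigl|C_{i_q}(A)+g(i_q)-f_q-\lambda(qh)\bigr|\le\rho+L\le h/8 .
$$
The numbers $f_q$ are non-increasing in $q$, because $i_{q-1}+L\le i_q-L$. Subtracting the estimates for $q-1$ and $q$, we find
$$
\bigl|C_{i_{q-1}}(A)-C_{i_q}(A)-J_q\bigr|\le h/4+(f_{q-1}-f_q)+\bigl(g(i_{q-1})-g(i_q)\bigr).
$$
The last two terms are non-negative, and by Step 2 their sum over all $q$ under consideration is at most $\eps+3w$. Each $q$ violating \eqref{e:predict} contributes at least $h/4$ to this sum.
\end{proof}

We now define a family of staircases. Let $1\le h\le n/10$ and put
$$
r=\lfloor n/(10h)\rfloor,\qquad m=(2r+1)h,
$$
so that $n/20\le rh\le n/10$. For $v\in\{0,1\}^r$ and $s\in\{0,r\}$, let $F_{v,s}$ be the $h$-staircase with $k=m+s$ and jumps
$$
J_{r+q}=v_qh\quad(1\le q\le r),\qquad J_{2r+1}=rh,
$$
all other jumps being zero. Its curve equals $k$ from the point $m$ on, and starts at height at most $k+2rh\le6rh\le n$. So the set is admissible.

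Few of these sets are close to profiles of normal strings.

\begin{lemma}\label{l:few}
Let $w=2\delta+4L$ and $h=\lfloor n/(200w)\rfloor$, and assume that $h\ge32L$. Put $\eta=\lfloor h/32\rfloor$ and $\eps=\lfloor n/2000\rfloor$. For each $s\in\{0,r\}$ there are at most $2^{3r/4}$ words $v$ such that $F_{v,s}$ is $\eta$-close to the profile of an $(\eps,\delta)$-normal string of length $n$.
\end{lemma}

\begin{proof}
Condition \eqref{e:h} holds, and $r\ge20w$. Let $v$ be such a word and $x$ the corresponding string. The last jump $rh$ is at least $4\rho+w$, and $m>2\rho+2w$. So Lemma~\ref{l:edge} gives an edge $j$ with $i_{2r}\le m-\rho\le j\le n$. Also $i_r\ge n/20\ge\eps+3L$. Hence Lemma~\ref{l:predict} covers the jumps $J_{r+1},\dots,J_{2r}$. Both $\eps$ and $3w$ are at most $rh/100$, so the number of exceptions is at most $r/10$.

For a set $A$, define $v^A\in\{0,1\}^r$ by letting $v^A_q=1$ exactly when $C_{i_{r+q-1}}(A)\ge C_{i_{r+q}}(A)+h/2$. We have shown that $v$ is within Hamming distance $r/10$ of $v^A$ for some $A\in\mathcal A_j$ with $j\le n$. A Hamming ball of radius $r/10$ has at most $2^{r/2}$ elements, as the binary entropy of $1/10$ is less than $1/2$. By \eqref{e:A}, the number of possible $v$ is at most
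$$
(n+1)\,2^{4w}\,2^{r/2}\le2^{5w+r/2}\le2^{3r/4}.
$$
This proves the lemma.
\end{proof}

On the other hand, for $s=r$ many of them are very close to profiles of arbitrary strings. Theorem~\ref{th:vv} does not show this, since most of these sets have complexity about $r$. The idea is to make $v$ a part of the string that the models leave unspecified.

\begin{lemma}\label{l:many}
Let $1\le h\le n/10$. For at least half of the words $v\in\{0,1\}^r$, the set $F_{v,r}$ is $O(\log n)$-close to the profile of a string of length $n$.
\end{lemma}

\begin{proof}
Let $\lambda_v$ be the curve of $F_{v,r}$, and put $T_{-1}=-1$. For every $v$ and every $i\le m$, let $t_i^v=\lambda_v(i)-i-r$. Let $E_i^v$ be the set of all $u\in\{0,1\}^{n-r}$ such that $uv$ is printed by a program of length at most $\lambda_v(i)-3L$ with running time in $(T_{i-1},T_i]$. For each $v$, Lemma~\ref{l:cyl} with $N=n-r$ produces cylinders $Z_0^v\supseteq\dots\supseteq Z_m^v$. The last one is a singleton, because $t_m^v=0$.

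Let $H(i,\ell)$ be the set of $n$-bit strings printed by programs of length at most $\ell$ that run longer than $T_{i-1}$. By Lemma~\ref{l:time}(1), $|H(i,\ell)|\le2^{\ell-i+1+L}$. Call $v$ \emph{typical} if, for all $i,\ell\le n$, at most $2^{\ell-i+1+2L-r}$ strings in $H(i,\ell)$ end with $v$. By Markov's inequality, the fraction of words that are not typical is at most $(n+1)^22^{-L}<1/2$.

Fix a typical $v$. Then $|E_i^v|\le2^{t_i^v+1-L}$, so the only element $u$ of $Z_m^v$ lies in none of the sets $E_i^v$. Let $y=uv$. We claim that
$$
C_i(y)>\lambda_v(i)-3L\quad\text{for all } i .
$$
Suppose that a program of length at most $\lambda_v(i)-3L$ prints $y$ with running time in $(T_{i'-1},T_{i'}]$, where $i'\le i$. If $i'<m$, then $u\in E_{i'}^v$, which is false. If $i'\ge m$, then $\lambda_v(i)=m+r$ and $y\in H(m,m+r-3L)$. But at most $2^{1-L}<1$ strings of this set end with $v$. The claim follows, and by Lemma~\ref{l:time}(2) it implies $P_y+(L,3L)\subseteq F_{v,r}$.

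Conversely, for $i\le m$ let $M_i$ be the union of the sets $Z_i^{v'}\times\{v'\}$ over all words $v'$, typical or not, with $\lambda_{v'}(i)=\lambda_v(i)$. This set contains $y$ and has at most $2^{\lambda_v(i)-i}$ elements. It is computable from $n,h,i,\lambda_v(i)$ and $T_i$. Hence $(i+O(\log n),\lambda_v(i)-i)\in P_y$. The boundary points of $F_{v,r}$ with $m<i\le k$ are obtained, up to $O(\log n)$, by splitting $M_m$ into $2^{i-m}$ parts.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
First let $c\log n\le\delta\le n/(c\log n)$, and take $w,h,\eta,\eps$ as in Lemma~\ref{l:few}. If $c$ is large, then $\eps\ge n/c$, $w\le3\delta$ and
$$
h\ge\frac{n}{1200\,\delta}\ge\frac{c\log n}{1200}\ge32L,\qquad \eta\ge h/64 .
$$
Since $2^{3r/4}<2^{r-1}$, Lemmas~\ref{l:few} and~\ref{l:many} give a word $v$ and a string $y$ of length $n$ with two properties. The set $F_{v,r}$ is $O(\log n)$-close to $P_y$, and it is not $\eta$-close to the profile of any $(\eps,\delta)$-normal string of length $n$. For large $c$ this term $O(\log n)$ is at most $\eta/2$, and $\eta/2\ge n/(c\delta)$. This proves item 2. The set $F_{v,r}$ also proves item 1 for $\delta\le\sqrt n$, because then $\sqrt n\le n/\delta$.

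For $\delta>\sqrt n$ it suffices to find an admissible set at distance $\Omega(\sqrt n)$ from the profiles of \emph{all} $n$-bit strings. We use the fact that few strings have a profile ending in a large jump (compare \cite[Section 7.8]{vs}). Take $h=\lfloor\sqrt n/2\rfloor$, $\eta=\lfloor h/32\rfloor$ and $\rho=2\eta+L$. For large $n$, condition \eqref{e:h} holds and $r>h/4$. If $P_x$ is $\eta$-close to $F_{v,0}$, then Lemma~\ref{l:curve} gives
$$
C_{m+\rho}(x)\le m+\rho<m+rh-\rho\le C_{m-\rho-1}(x).
$$
So $x$ is printed by a program of length at most $m+\rho$ that runs longer than $T_{m-\rho-1}$. By Lemma~\ref{l:time}(1), there are at most $2^{2\rho+1+L}\le2^{h/4}<2^r$ such strings. Each of them serves at most one $v$, since every $C_{i_q}(x)$ is within $\rho<h/2$ of the height of the $q$th step. Therefore some $F_{v,0}$ is not $\eta$-close to the profile of any $n$-bit string.
\end{proof}

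The same lemmas show that, for coarse staircases, small local complexity is also necessary.

\begin{theorem}\label{th:stairs}
There is a constant $c$ with the following property. Let an $h$-staircase $P$ be $\eta$-close to the profile of an $(\eps,\delta)$-normal string of length $n$, where $h\ge c(\eps+\delta+\eta+\log n)$. Then $P$ is $O(\eta+\delta+\log n)$-close to an admissible set $P'$, with the same parameter $n$, such that $\kappa(P')=O(\delta+\log n)$.
\end{theorem}

Thus, for such staircases and $\eta\ge\delta\ge\log n$, every achievable pair $(\delta,\eta)$ is achieved up to constant factors by applying Theorem~\ref{th:local} to a nearby set.

\begin{proof}
Define $\rho$ and $w$ as before and let $\theta=3\rho+2w$. For large $c$ we have $h>16(\eps+w+\eta)$. Then \eqref{e:h} holds, $i_0\ge\eps+3L$, and Lemma~\ref{l:predict} allows no exceptions.

Let $J_q\ne0$ and $m=qh$. Lemma~\ref{l:edge} gives an edge $j$ with $i_{q-1}\le j$ and $j+w\le m+\theta$. Given $T_{m+\theta}$ and $O(\log n)$ bits, we can list $\mathcal A_j$. By \eqref{e:A}, another $4w$ bits specify the set $A$ from Lemma~\ref{l:predict}. We then find $J_1,\dots,J_{q-1}$ by rounding the differences of complexities in \eqref{e:predict} to multiples of $h$. The values $\lambda(0)$ and $J_q$ take $O(\log n)$ bits. For an arbitrary $i\le k$, apply this to the last non-zero jump at or before $i$, if there is one. We obtain
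$$
C\bigl(\lambda(0),\dots,\lambda(i)\bigm|T_{i+\theta}\bigr)=O(\delta+\log n).
$$
Put $\lambda'(i)=\min\{n,\ \lambda(\max(0,i-\theta))+\theta\}$. This is the curve of an admissible set $P'$ with parameters $n$ and $\min(n,k+\theta)$. The last bound gives $\kappa(P')=O(\delta+\log n)$. Finally, $P+(\theta,0)\subseteq P'\subseteq P$.
\end{proof}

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{l:time}]
The constants in the terms $O(\log n)$ of this proof do not depend on $c_0$, which is chosen at the end. Given $\ell$, we can enumerate the programs of length at most $\ell$ that halt on $\Lambda$ in order of running time, breaking ties lexicographically. Their number $N$ is less than $2^{\ell+1}$.

1) For $i\ge\ell$ there are no such programs. Let $i<\ell$ and $s=\ell-i+L$. If $s>\ell$, the bound is trivial. Otherwise the first $2^s\lfloor N/2^s\rfloor$ programs of the enumeration are determined by $\ell$, $s$ and a number less than $2^{\ell+1-s}$. Their list has complexity at most $i-L+O(\log n)$. By (T2) they all halt within $T_i$ steps, if $c_0$ is large. Fewer than $2^s$ programs remain.

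2) Describe $x$ by a program for $A$ that has length at most $a$ and halts within $T_i$ steps, together with the $b$-bit index of $x$ in $A$. This takes $a+b+O(\log n)$ bits. The list of all valid descriptions of this form is computable from $a,b,T_i$. By (T1) and (T2), they run for at most $T_{i+O(\log n)}$ steps. For the second assertion, note that $C(A)\le a$ implies $C_a(A)\le a$.

3) Take $\ell=a+b$. The programs halting within $T_a$ steps form an initial segment of the enumeration. Cut this segment into portions of size $2^b$, the last of which may be incomplete. A complete portion is determined by $a,b$ and its number, which is at most $2^{a+1}$. The last portion is determined by $a,b,T_a$. So the outputs of each portion form a set of complexity at most $a+O(\log n)$, and one of these sets contains $x$.

4) Consider the programs of length $n+O(1)$ that print the $n$-bit strings literally, and the programs that select an element of a given $A\subseteq\{0,1\}^n$ by its index. The list of all these computations has complexity $O(\log n)$. For a total program of length at most $\eps$, the list of its computations on all $n$-bit inputs has complexity at most $\eps+O(\log n)$. Apply (T2) to both lists.

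5) Consider the pairs $(p,q)$ with $l(p)+l(q)\le\ell$ for which $z'=D(p,\Lambda)$ and $y'=D(q,z')$ are defined. There are at most $(\ell+1)2^{\ell+1}$ of them. Enumerate them in order of the larger of the two running times. The pairs with both times at most $T_i$ form an initial segment $E$, which is computable from $\ell$ and $T_i$. It contains a pair with $z'=z$ and $y'=y$. Let the number of pairs in $E$ with $y'=y$ lie in $[2^r,2^{r+1})$.

Given $y$, describe $z$ by $\ell$ and the position of a suitable pair among those with $y'=y$. This takes $r+O(\log n)$ bits. Describe $y$ by $\ell$, $r$ and its position among the strings that occur as $y'$ at least $2^r$ times, listed in the order in which they reach that count. There are at most $(\ell+1)2^{\ell+1-r}$ such strings, so this takes $\ell-r+O(\log n)$ bits.

Both descriptions use only the segment $E$ of the enumeration. From $\ell$ and $T_i$ we can list all computations of these two kinds that use only $E$. By (T1) and (T2), they take at most $T_{i+O(\log n)}$ steps.
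\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:curve}]
For the upper bound let $a=\min(i-\rho,k)$, so that $\lambda(a)=\lambda(i-\rho)$. By closeness, $(a+\eta,\lambda(a)-a+\eta)\in P_x$. Lemma~\ref{l:time}(2) gives $C_{a+\eta+L}(x)\le\lambda(a)+\rho$, and $a+\eta+L\le i$.

For the lower bound let $\ell=C_i(x)\le n+L$ and $a=\min(i,\ell)$. Then $C_a(x)\le\ell$, so $(a+L,\ell-a)\in P_x$ by Lemma~\ref{l:time}(3). By closeness, $(a+L+\eta,\ell-a+\eta)$ belongs to the admissible set. This means that $\ell+\rho\ge\lambda(a+L+\eta)\ge\lambda(i+\rho)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{abst}
L.~Antunes, B.~Bauwens, A.~Souto, A.~Teixeira, Sophistication vs logical depth, \emph{Theory of Computing Systems} 60 (2017); arXiv:1304.8046.

\bibitem{ban}
R.~Banerjee, Orbits as strong models: Kolmogorov structure function under symmetry, arXiv:2609.40290 (2026).

\bibitem{bed}
C.~A.~B\'edard, Relativity of depth and sophistication, arXiv:2002.06709 (2020).

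\bibitem{gtv}
P.~G\'acs, J.~Tromp, P.~Vit\'anyi, Algorithmic statistics, \emph{IEEE Transactions on Information Theory} 47 (2001), 2443--2463.

\bibitem{mil}
A.~Milovanov, Algorithmic statistics: normal objects and universal models, arXiv:1512.04510 (2015).

\bibitem{suv}
A.~Shen, V.~Uspensky, N.~Vereshchagin, \emph{Kolmogorov Complexity and Algorithmic Randomness}, American Mathematical Society, 2017.

\bibitem{nkv}
N.~Vereshchagin, Algorithmic minimal sufficient statistics: a new approach, \emph{Theory of Computing Systems} 58 (2016), 463--481.

\bibitem{vs}
N.~Vereshchagin, A.~Shen, Algorithmic statistics: forty years later, in \emph{Computability and Complexity}, Lecture Notes in Computer Science 10010, Springer, 2017, 669--737; arXiv:1607.08077.

\bibitem{vv}
N.~Vereshchagin, P.~Vit\'anyi, Kolmogorov's structure functions and model selection, \emph{IEEE Transactions on Information Theory} 50 (2004), 3265--3290.

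\bibitem{rdf}
N.~Vereshchagin, P.~Vit\'anyi, Rate distortion and denoising of individual data using Kolmogorov complexity, \emph{IEEE Transactions on Information Theory} 56 (2010), 3438--3454.

\end{thebibliography}

\end{document}
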